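\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathrm d}
\newcommand{\T}{\mathsf T}
\newcommand{\Ga}{\mathsf N}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ent}{\mathsf h}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cpi}{C_{\mathsf{PI}}}
\newcommand{\loc}{\mathsf{Localize}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{A Covariance-Free Complexity Bound\\ for Logconcave Sampling from a Warm Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that any logconcave distribution on $\R^d$ can be sampled in total variation with $\Ot(d^{12/5})$ expected evaluation queries, given polylogarithmically many independent draws from an $O(1)$-warm start. The accuracy and the ratio of the given outer and inner radii enter only through logarithms. Earlier bounds either grow polynomially with the covariance or spend $\Ot(d^3)$ queries on rounding. Our algorithm estimates the covariance within a factor $\Ot(d^{4/5})$ by localizing the target to a piece that is cheap to sample and still extends in the longest directions. The analysis relies on the recently proved logarithmic Brunn--Minkowski inequality for centered bodies.
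\end{abstract}

\section{Introduction}

Consider a full-dimensional probability measure $\pi\propto e^{-V}$ on $\R^d$, where $V$ is convex, lower semicontinuous, and accessed by an evaluation oracle. We use the standard normalization
\begin{equation}\label{eq:ground}
B(0,1)\subset\{x:V(x)-\inf V\le 10d\},\qquad \E_\pi|X|^2\le R^2,
\end{equation}
with $R\ge1$ known. Put $\Lambda=\|\cov\pi\|_{\mathsf{op}}$. Kook and Vempala \cite{KV26a} proved that In-and-Out samples $\pi$ from a warm start with $\Ot(d^2\Lambda)$ queries. The factor $\Lambda$ depends on the coordinates in which $V$ happens to be presented, and it can be arbitrarily large. Convex optimization pays no such factor \cite{LSV18}.

\emph{How many queries does warm-start sampling take if the bound may depend on the shape of the target only logarithmically? Must one pay for isotropic rounding?}

\begin{thm}[Covariance-free sampling]\label{thm:main}
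Let $\pi\propto e^{-V}$ satisfy \eqref{eq:ground}, let $\varepsilon\in(0,\frac12)$, and let $\pi_0\le10\pi$ be a probability measure. There is an algorithm that takes $\operatorname{polylog}(dR/\varepsilon)$ independent draws from $\pi_0$, makes $d^{12/5}\operatorname{polylog}(dR/\varepsilon)$ evaluation queries in expectation, and returns a point whose law is within total variation distance $\varepsilon$ of $\pi$.
\end{thm}

The closest earlier work is by Liu, Peng, Stepin, and Tang \cite{LPST26}. They sample from a warm start with $\Ot(d^2\sqrt\Lambda)$ queries when $\Lambda\ge1$. They also round any logconcave distribution with $\Ot(d^3)$ queries, improving on \cite{JLLV21,KV25}, and show that rounding (centering included) requires $\widetilde\Omega(d^3)$ queries. Thus the known warm-start complexity was $\Ot(d^2\min\{\Lambda,\sqrt\Lambda,d\})$, and Theorem~\ref{thm:main} replaces the last entry by $d^{2/5}$. This is an improvement even for well-rounded targets, where $\Lambda$ can be of order $d$ and the previous bound is $\Ot(d^{5/2})$.

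We do not know whether $12/5$ is the right exponent; Vempala \cite{Vem26} proved a nearly quadratic lower bound for uniform sampling. Our guarantee is in total variation rather than R\'enyi divergence, it uses more than one warm draw, and it does not address the generation of a warm start (see \cite{KV26b}).

The theorem follows from a coarse form of rounding that is cheaper than isotropic rounding.

\begin{thm}[Coarse rounding]\label{thm:round}
Let $\pi$ be uniform on a convex body $K$ with $B(0,1)\subset K\subset B(0,R)$, and let $\pi_0\le40\pi$. Using $\Ot(1)$ independent draws from $\pi_0$ and $\Ot(d^{12/5})$ membership queries, one can find a point $\bar x$ and a matrix $P$ such that, with probability at least $1-\varepsilon$,
\[
\bar x+P^{1/2}B(0,1)\subset K\qquad\text{and}\qquad P\preceq\cov\pi\preceq\Ot(d^{4/5})\,P .
\]
\end{thm}

Here and below $\Ot$ hides powers of $\ell:=\log(dR/\varepsilon)$. The algorithm learns from normals to $\partial K$. What makes this safe is that a typical normal has only a small component along any direction of large variance.

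\begin{lem}\label{lem:normals}
Let $\nu$ be the density of $\Ga(y,A)$ conditioned on a convex body $K$, with mean $\mu_\nu$ and covariance $\Sigma_\nu$. If $n=n(z)$ is the outer unit normal at $z\in\partial K$, then
\[
\int_{\partial K}\frac{nn^\T}{\ip{n,z-\mu_\nu}}\,\nu(z)\,\mathcal H^{d-1}(\D z)\preceq\Sigma_\nu^{-1}-A^{-1}.
\]
\end{lem}

Without the Gaussian factor, the matrix on the left defines the ellipsoid of Lutwak, Yang, and Zhang. Their Cram\'er--Rao inequality \cite{LYZ02} bounds it from the other side.

\paragraph{Technical ideas.}
An empirical covariance needs $d$ samples, and a sample costs $d^2$ queries even in isotropic position. More precisely, a sample from a Gaussian restricted to $K$ costs about $d+S^2$ queries, where $S$ is its surface area in the metric of the Gaussian. We use a discrete form of Eldan's stochastic localization \cite{Eld13} to bring $S$ from $d$ down to $d^{7/10}$, shrinking the Gaussian only along normals that we encounter. At that point $d$ samples cost $d^{12/5}$ queries. By Lemma~\ref{lem:normals} and a van Trees inequality, the longest directions survive as long as their variance exceeds $\Ot(d^{4/5})$. The localized covariance is a \emph{bounded} random matrix, so polylogarithmically many warm draws determine its mean. We stretch by this mean and repeat, in the spirit of \cite{JLLV21}.

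The main difficulty is reducing $S$. We need about $d$ normals, but initially we can afford only $d^{2/5}$ independent samples. So we collect many normals near each sample, where sampling is cheap, and must show that they span many new directions. If they did not, a typical point could make a long, nearly Gaussian move inside $K$ after deleting a few directions. Such a move carries little information about its starting point. On the other hand, logconcavity forces every move that stays in $K$ to carry information proportional to its scale times $S$. Comparing the two bounds gives Lemma~\ref{lem:progress}.

\paragraph{Preliminaries.}
Until the proof of Theorem~\ref{thm:main}, $\pi$ is uniform on $K$. We write $|v|_A=(v^\T Av)^{1/2}$, $\ent$ for differential entropy, and $G$ for an independent standard Gaussian vector. A quantity is \emph{negligible} if it is at most $e^{-C\ell}$ for a constant $C$ that we may take as large as we wish.

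A \emph{cell of shape $A$} is a Gaussian $\gamma_\nu=\Ga(y,A)$ conditioned on $K$. Its density $\nu$ satisfies $\Sigma_\nu\preceq A$. We regard $\pi$ as a cell with $A^{-1}=0$. Define
\[
\sigma_\nu(\D z)=\nu(z)\,\mathcal H^{d-1}|_{\partial K}(\D z),\qquad S_\nu(Q)=\int|n|_Q\,\D\sigma_\nu,\qquad F_\nu(u)=\int\ip{n,u}_+\,\D\sigma_\nu .
\]
Integrals against $\sigma_\nu$ of functions that are $1$-homogeneous in $n$ are unchanged by affine changes of coordinates. The function $t\mapsto\nu(K-tu)$ is logconcave, equals $1$ at $t=0$, and has right derivative $-F_\nu(u)$ there. Hence
\begin{equation}\label{eq:shift}
\nu(K-u)\le e^{-F_\nu(u)} .
\end{equation}

To \emph{refine} $\nu$ to a shape $A'\preceq A$, take $X\sim\nu$ and an independent $\zeta\sim\Ga(0,A'^{-1}-A^{-1})$, and let $\nu'$ be the cell of shape $A'$ whose center $y'$ solves
\begin{equation}\label{eq:refine}
A'^{-1}(y'-X)=A^{-1}(y-X)+\zeta .
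\end{equation}
By Bayes' rule, $\nu'$ is the law of $X$ given $y'$. Moreover $\nu'=\lambda\nu$, where $\lambda\propto\gamma_{\nu'}/\gamma_\nu$ is a likelihood ratio with $\E\lambda(x)=1$ for every $x\in\R^d$. In particular,
\begin{equation}\label{eq:mart}
\E\,\sigma_{\nu'}=\sigma_\nu .
\end{equation}
These facts extend to sequences of refinements whose shapes are chosen from the past and from independent randomness. Such a sequence has the same law whether each step uses a fresh sample of the current cell or all steps use one hidden $X$.

We use the following results.
\begin{itemize}
\item[(A)] \cite[Theorem 1.1]{LSX26}; see \cite{OAI26} for symmetric bodies. Let $K_0,K_1$ be convex bodies in a Euclidean space, both with centroid $0$, and let $t\in[0,1]$. In terms of their support functions, set $K_t=\{x:\ip{x,u}\le h_{K_0}(u)^{1-t}h_{K_1}(u)^t\ \forall u\}$. Then $\vol K_t\ge(\vol K_0)^{1-t}(\vol K_1)^t$.
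\item[(B)] \cite[Theorem 4.2]{LPST26}. If $B(0,1)\subset K\subset B(0,R)$ and $\Sigma_\pi\preceq\kappa I$ with $\kappa\ge1$, then one draw from a law at most $O(1)\pi$ and $\Ot(d^2\sqrt\kappa)$ expected membership queries give a sample within total variation distance $\varepsilon$ of $\pi$.
\item[(C)] Every logconcave measure $\nu$ has Poincar\'e constant $\cpi(\nu)\lesssim\|\Sigma_\nu\|\log d$ \cite{Kla23}. The gauge of $K-\mu_\pi$ satisfies $\E\|\Sigma_\pi^{1/2}G\|_{K-\mu_\pi}\le\operatorname{polylog}d$ \cite{BK25}.
\item[(D)] The support of a logconcave $\nu$ contains $\mu_\nu+\Sigma_\nu^{1/2}B(0,1)$ \cite[Lemma 2.1]{LPST26}. Except with negligible probability, $\Ot(d)$ independent samples give estimates with $|\hat\mu-\mu_\nu|_{\Sigma_\nu^{-1}}\le\frac12$ and $\frac12\Sigma_\nu\preceq\hat\Sigma\preceq2\Sigma_\nu$; see \cite{ALPT10}.
\end{itemize}

\section{Boundary normals and covariance via log-Brunn--Minkowski}

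This section proves Lemma~\ref{lem:normals}. After an affine map, $A=I$ and $\mu_\nu=0$. For a convex body $K'$ with $0$ in its interior, define
\[
Z_{K'}(\xi)=\int_{K'}e^{\ip{\xi,x}-|x|^2/2}\,\D x,\qquad H(K')=\min_\xi\log Z_{K'}(\xi).
\]
The minimizer is the tilt that has mean zero, so $H(K)=\log Z_K(y)$. Minimizing over tilts is also the device used in \cite{LSX26}.

\paragraph{Concavity.}
Let $K_0,K_1$ contain $0$ in their interiors, with arbitrary centroids, and define $K_t$ as in (A). We claim that
\begin{equation}\label{eq:concave}
H(K_t)\ge(1-t)H(K_0)+tH(K_1).
\end{equation}
Let $E_N=\{(x_1,\dots,x_N)\in(\R^d)^N:\sum_i x_i=0\}$ and $C_t(r)=K_t^N\cap E_N\cap B(0,r)$. These bodies are invariant under permuting the blocks, so their centroids are $0$. Apply (A) in $E_N$ to $C_0(r_0)$ and $C_1(r_1)$. Testing a point $x$ of the interpolated body against the functionals $x'\mapsto\ip{x_i',u}$ and $x'\mapsto\ip{x',x}$ shows that $x\in C_t(r_0^{1-t}r_1^t)$. Thus
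\[
\vol C_t(r_0^{1-t}r_1^t)\ge(\vol C_0(r_0))^{1-t}(\vol C_1(r_1))^t .
\]
Following Saroglou \cite{Sar16}, we pass to a Gaussian weight by writing
\[
I_N(t):=\int_{K_t^N\cap E_N}e^{-|x|^2/2}\,\D x=\int_\R e^{2a-e^{2a}/2}\vol C_t(e^a)\,\D a .
\]
The weight is logconcave in $a$, so Pr\'ekopa--Leindler gives $I_N(t)\ge I_N(0)^{1-t}I_N(1)^t$. Let $f_t$ be the mean-zero tilted probability density on $K_t$. A common tilt of all blocks is trivial on $E_N$, so $I_N(t)=c_Ne^{NH(K_t)}f_t^{*N}(0)$ with $c_N$ independent of $t$. By the local central limit theorem, $f_t^{*N}(0)^{1/N}\to1$. This proves \eqref{eq:concave}.

\paragraph{Translation.}
Fix $v$, and take $K_0=K$ and $K_1=K+rv$ for small $r$. Let $\psi(z)=\log(1+r\ip{n,v}/\ip{n,z})$. The ray through $z\in\partial K$ leaves $K_t$ no later than at $e^{t\psi(z)}z$. Polar integration therefore gives
\[
H(K_t)\le\log Z_{K_t}(y)\le H(K)+t\int\ip{n,z}\,\psi\,\D\sigma_\nu+O(t^2).
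\]
Combine this with \eqref{eq:concave} and let $t\downarrow0$. Since $\int n\,\D\sigma_\nu=\E_\nu(y-X)=y$, we obtain
\[
H(K+rv)-H(K)\le r\ip{y,v}-\frac{r^2}2\int\frac{\ip{n,v}^2}{\ip{n,z}}\,\D\sigma_\nu+O(r^3).
\]
On the other hand, $\log Z_K$ has gradient $0$ and Hessian $\Sigma_\nu$ at $y$, so a change of variables yields
\[
H(K+rv)=\frac{r^2|v|^2}2+\min_\xi\bigl\{r\ip{\xi,v}+\log Z_K(\xi)\bigr\}
=H(K)+r\ip{y,v}-\frac{r^2}2v^\T(\Sigma_\nu^{-1}-I)v+O(r^3).
\]
Comparing the coefficients of $r^2$ proves the lemma. \qed

\section{Reducing the surface area via localization}\label{sec:loc}

In this section and the next we work in coordinates where
\begin{equation}\label{eq:feasible}
\E\|G\|_{K-\mu_\pi}\le L_0
\end{equation}
for a known $L_0=\ell^{O(1)}$, $L_0\ge1$. We also assume $d\ge\ell^{C_0}$ with $d$ and $C_0$ large, so that all our polylogarithmic factors are below $d^{0.01}$. The notation $o(1)$ refers to this regime. Both assumptions are arranged in \S\ref{sec:final}, where we also compute normals from membership queries.

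Since $\|G\|_{K-\mu_\pi}\ge\ip{n,G}_+/\ip{n,z-\mu_\pi}$, condition \eqref{eq:feasible} gives $\ip{n,z-\mu_\pi}\ge1/(3L_0)$. By the divergence theorem $\int\ip{n,z-\mu_\pi}\,\D\sigma_\pi=d$, so $S_\pi(I)\le3L_0d$.

\paragraph{Sampling from a cell.}
The next lemma is the In-and-Out analysis of \cite{KVZ26} with surface area in place of an inscribed ball; compare the volume growth condition of \cite{VW26}.

\begin{lem}\label{lem:replica}
Let $\nu$ be a cell of shape $A$, let $X\sim\nu$, and let $N,\bar S,1/\alpha\le e^{O(\ell)}$. From $X$ one can generate $X_1,\dots,X_N$ such that the law of $(X,X_1,\dots,X_N)$ is negligibly far from $\nu^{\otimes(N+1)}$. If $S_\nu(A)\le\bar S$, then with probability at least $1-\alpha$ the procedure stays within a budget of $\Ot(N(d+\bar S^2)/\alpha)$ queries.
\end{lem}

\begin{proof}
Take $\gamma_\nu=\gamma=\Ga(0,I)$ and $h^{-1}=\ell(d+\bar S^2)$. One step from $x$ sets $w=(x+\sqrt hG)/(1+h)$ and draws from $\Ga(w,\frac h{1+h}I)$ until the draw is in $K$. This kernel preserves $\nu$ and contracts $W_2$ by the factor $1/(1+h)$ \cite{LST21}. Its laws from $x$ and $x'$ are within total variation distance $|x-x'|/\sqrt h$. So it suffices to take $O(\ell/h)$ steps between outputs.

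Let $q(w)\le\exp(-\operatorname{dist}(w,K)^2/2h)$ be the success probability of one draw. At stationarity $w$ has density at most $(1+h)^{d/2}q\gamma/\gamma(K)\le2q\gamma/\gamma(K)$. Logconcavity in $t$ gives $\gamma(K+B(0,t))\le e^{t\bar S}\gamma(K)$. Hence
\[
\PP(e^{-i-1}<q\le e^{-i})\le2\exp\bigl(-i+\sqrt{2(i+1)/\ell}\bigr).
\]
The event $q<e^{-C\ell}$ has negligible probability, and its complement contributes $O(\ell)$ expected draws per step. Apply Markov's inequality.
\end{proof}

\paragraph{The procedure.}
Set $L=L_0\ell^5$, $s=d^{3/5}$, $\beta=s/(1000Ld)$, and $S_j=2^{-j}Ld$. Let $J$ be the last index with $S_J\ge2d^{7/10}$. Round $j$ uses the parameters
\[
p=\frac{S_j}s,\qquad m=\Bigl\lceil\frac{p^{3/2}}4\Bigr\rceil,\qquad\tau=\frac{d^{7/5}}{S_j^2},\qquad\delta=\frac{\sqrt p}s,\qquad\theta=\frac4{\sqrt p}.
\]
Thus $2d^{1/10}\le p\le Ld^{2/5}$, $\tau\le\frac14$, and $\vartheta:=\delta^2/\tau=p^3d^{-7/5}=o(1)$. The procedure $\loc$ is as follows; every use of a sample takes a fresh one.
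\begin{enumerate}
\item Use the input point to refine $\pi$ to a cell $\nu_0$ of shape $I$. Draw $x_*\sim\nu_0$, and put $b(z)=\ip{n,z-x_*}+|n|\ge1$. Initialize $Q=Q_0=(1-d^{-4/5})I$.
\item For $j=1,\dots,J$, run $\lceil\ell^5(d/m+p)\rceil$ \emph{phases} in $\nu=\nu_{j-1}$. A fair coin makes each phase a probe or a batch. Let $Q_j$ be the resulting value of $Q$, and refine $\nu_{j-1}$ to a cell $\nu_j$ of shape $A_j=Q_j+d^{-4/5}I$.
\item Return the estimates $(\hat\mu,\hat\Sigma)$ of (D) for $\nu_J$.
\end{enumerate}
Phases report boundary points, called \emph{hits}. A hit $z$ is discarded if $|n|_Q<\beta b(z)$. Otherwise it immediately causes the \emph{update}
\[
Q^{-1}\leftarrow Q^{-1}+nn^\T/|n|_Q^2 .
\]

\emph{Probe.} Choose $\eta$ uniformly among the powers of $2$ in $[d^{-2},s^{-1}]$. Draw $x\sim\nu$ and $u\sim\Ga(0,\eta^2Q)$. If $x+u\notin K$, let $z$ be the exit point of the segment, and report it with probability $\min\{1,\nu(z)/\nu(x)\}$.

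\emph{Batch.} Refine $\nu$ to a temporary cell $\nu'$ of shape $\tau Q$. Keeping $\nu'$ fixed, perform $m$ \emph{trials}. A trial draws $x\sim\nu'$ and uses it to refine $\nu'$ to a temporary cell $\nu''$ with center $y''$ and shape $\delta^2Q$, for the current $Q$. It then draws $u\sim\Ga(0,\delta^2Q)$ and considers the arc
\[
x_t=y''+(x-y'')\cos t+u\sin t,\qquad0\le t\le\theta .
\]
If $x_\theta\notin K$, it reports the boundary point to which bisection along the arc converges.

All samples from $\nu_j$ come from one call to Lemma~\ref{lem:replica}, started at the point that created $\nu_j$, with $\bar S=LS_j$ and $\alpha=\ell^{-3}$. If this call exceeds its budget, $\loc$ \emph{fails} and returns $\hat\Sigma=0$. The $m$ samples of a batch in round $j$ come from one call with $\bar S=1000\sqrt\tau LS_{j-1}$ and $\alpha=10^{-3}$. If that call exceeds its budget, the batch is \emph{skipped}.

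By coupling, at negligible cost in probability, we assume that these calls return exactly independent samples and that the estimates in (D) are accurate. After a failure we still define the later cells by letting the process continue. In this section the input point has law $\pi$.

The total number of probes and trials is at most a deterministic $N_*=\Ot(d+\max p^{5/2})=\Ot(d)$. An update doubles $\det Q^{-1}$ and adds at most $\beta^{-2}$ to $\|Q^{-1}\|$. Hence there are $O(d\log d)$ updates in all.

\begin{lem}\label{lem:hits}
Given the past, the hit of a probe has (sub-probability) law at most $\frac4s|n|_Q\,\sigma_\nu$. Given the past and $\nu''$, the hit of a trial has law at most $\frac4s|n|_Q\,\sigma_{\nu''}$. If $\gamma_{\nu''}(K)<e^{-p}$, the trial reports a hit with probability at least $0.98$. The statements on trials refer to the batch run without skipping.
\end{lem}

\begin{proof}
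For a probe with given $u$, substituting $x=z-tu$ shows that the hit has density
\[
\ip{n,u}_+\int_0^1\min\{\nu(z-tu),\nu(z)\}\,\D t\le\ip{n,u}_+\nu(z).
\]
For given $\eta$ its law is therefore at most $\frac\eta{\sqrt{2\pi}}|n|_Q\sigma_\nu$.

For a trial, first let $x$ have the unconditioned law $\gamma_{\nu''}$. Then $(x_t,\dot x_t)$ is stationary, and the area formula shows that boundary crossings have intensity $\theta\,\E|\ip{n,u}|\,\gamma_{\nu''}(z)$. Conditioning on $x\in K$ multiplies this by at most $1/\gamma_{\nu''}(K)$, and $\theta\delta=4/s$. Finally, Gaussian hypercontractivity gives $\PP(x_\theta\in K\mid x\in K)\le\gamma_{\nu''}(K)^{\tan^2(\theta/2)}\le e^{-4}$ when $\gamma_{\nu''}(K)<e^{-p}$.
\end{proof}

\paragraph{Progress in one phase.}
Let $\nu=\nu_{j-1}$ have center $y$ and shape $A$. For $X\sim\nu$, put $\xi=A^{-1}(y-X)$ and $\Gamma=\ent(X+\sqrt\tau Q_{j-1}^{1/2}G)-\ent(X)$. Call round $j$ \emph{regular} if
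\begin{equation}\label{eq:regular}
S_\nu(A)\le LS_{j-1},\qquad\int b\,\D\sigma_\nu\le Ld,\qquad\E_\nu|\xi|_A^2\le Ld,\qquad\Gamma\le Ld\sqrt\tau .
\end{equation}

\begin{lem}\label{lem:progress}
Suppose a phase of a regular round $j$ starts with $S:=S_\nu(Q)\ge S_j$. Let $k$ be its number of updates, and let $(1-\Delta)S$ be the value of $S_\nu(Q)$ at its end. Then $\E[k/m+\ell p\Delta]\ge c$ for an absolute constant $c>0$.
\end{lem}

\begin{proof}
Use coordinates in which $Q=I$ at the start of the phase. Then $A\succeq I$, so $\E|\xi|^2\le Ld$.

\emph{Step 1: the probe.} With probability $\Omega(1/\ell)$, the phase is a probe with $\eta S\in(\frac1{200},\frac1{100}]$. By \eqref{eq:shift}, its segment exits with probability at least
\[
\E\bigl[F_\nu(u)-\tfrac12F_\nu(u)^2\bigr]\ge\frac{\eta S}{\sqrt{2\pi}}-\frac{\eta^2S^2}4 .
\]
An exit goes unreported with probability at most $\E[|\ip{u,\xi}|+|u|^2/2]=o(1)$. A hit is discarded with probability at most $\eta\beta Ld=o(1)$. By the proof of Lemma~\ref{lem:hits}, the hit that causes an update thus has law $\frac\eta{\sqrt{2\pi}}\omega\sigma_\nu$, where $0\le\omega\le1$ and $\int\omega\,\D\sigma_\nu\ge0.98S$. Put
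\[
N=\int nn^\T\omega\,\D\sigma_\nu .
\]
An update along a unit vector $e$ gives $Q=I-\frac12ee^\T$, which lowers $S_\nu(Q)$ by at least $\frac14e^\T Ne$. Hence $\E\Delta\gtrsim\|N\|_{\mathsf F}^2/(\ell S^2)$. We are done unless
\begin{equation}\label{eq:frob}
\|N\|_{\mathsf F}\le S/(10\sqrt p).
\end{equation}

\emph{Step 2: an unproductive batch.} By \eqref{eq:mart}, Markov's inequality, and Lemma~\ref{lem:replica}, a batch is skipped with probability at most $0.01$. Since $k/m$ and $\Delta$ lie in $[0,1]$, we are done unless the batch run without skipping satisfies
\begin{equation}\label{eq:idle}
\E k\le m/20\qquad\text{and}\qquad\E\Delta\le1/10 .
\end{equation}
We show that \eqref{eq:frob} and \eqref{eq:idle} cannot both hold.

Choose a trial of this batch uniformly at random. Let $Q'$ be the matrix at its start, $X$ its sample, and $\nu''$ its cell. Then $I-Q'\succeq0$ has rank at most $m$, and $\log\det Q'^{-1}\le m$. Given $\nu'$, the matrix $Q'$ is independent of $X$. The trial causes an update with probability at most $0.05$. By Lemma~\ref{lem:hits} and \eqref{eq:mart}, it yields a discarded hit with probability at most $\frac4s\beta Ld<0.01$. So, by Lemma~\ref{lem:hits} again, the event $\mathcal G=\{\gamma_{\nu''}(K)\ge e^{-p}\}$ has probability at least $0.93$.

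Independently draw $X'$ from $\nu''$ on $\mathcal G$, and from $\gamma_{\nu''}$ otherwise. Put $U=X'-X$ and
\[
\Psi=F_\nu(U)\,\mathbf 1[X+U\in K].
\]

\emph{Step 3: a lower bound on $\E\Psi$.} Write $\Sigma_{\nu''}=\delta^2Q'^{1/2}(I-D)Q'^{1/2}$ with $0\preceq D\prec I$. Since Gaussians maximize entropy, on $\mathcal G$ we have $\frac14\|D\|_{\mathsf F}^2\le\KL(\nu''\,\|\,\gamma_{\nu''})\le p$. Given $(\nu'',Q')$ and $\mathcal G$, the variable $\ip{n,U}$ is symmetric and logconcave with variance $2|n|^2_{\Sigma_{\nu''}}$. Its positive part therefore has mean at least $\frac12|n|_{\Sigma_{\nu''}}\ge|n|^2_{\Sigma_{\nu''}}/(2\delta)$. Integrating against $\omega\sigma_\nu$, on $\mathcal G$ we get
\[
\E[\Psi\mid\nu'',Q']\ge\frac\delta2\Bigl(\tr N-\tr\bigl(N(I-Q')\bigr)-2\sqrt p\,\|N\|_{\mathsf F}\Bigr).
\]
Also $0\le\tr(N(I-Q'))\le2(S-S_\nu(Q'))\le2\Delta S$. Thus
\begin{equation}\label{eq:lower}
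\E\Psi\ge\frac{\delta S}2\,(0.93\cdot0.98-0.2-0.2)\ge\frac{p^{3/2}}4 .
\end{equation}

\emph{Step 4: an upper bound on $\E\Psi$.} By \eqref{eq:refine}, the center of $\nu'$ is $X+\tau(\xi+\zeta)$, where $\zeta\sim\Ga(0,C)$ is independent of $X$ and $C=\tau^{-1}I-A^{-1}$. Given $(X,\zeta,Q')$, let $\mathsf P_1$ be the law of $U$. If $X'$ were always drawn from $\gamma_{\nu''}$, a second use of \eqref{eq:refine} would give the law
\[
\mathsf P_2=\Ga\bigl(\delta^2Q'(\xi+\zeta),\ \delta^2(2Q'-\vartheta Q'^2)\bigr).
\]
By construction $\mathsf P_1\le e^p\mathsf P_2$. We compare both with $\mathsf P_3=\Ga(\delta^2\zeta,\delta^2(2-\vartheta)I)$.

If $U$ is drawn from $\mathsf P_3$, then it is independent of $X\sim\nu$, and \eqref{eq:shift} gives $\E e^\Psi\le2$. Two applications of the variational formula for relative entropy give
\[
\E\Psi\le\log2+\E\,\KL(\mathsf P_1\,\|\,\mathsf P_3)\le\log2+2p+\E\log\int\frac{\mathsf P_2^2}{\mathsf P_3}.
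\]
For $\Ga(a,v)$ and $\Ga(0,1)$ with $v\le1$, the last logarithm equals $-\frac12\log(v(2-v))+\frac{a^2}{2-v}\le-\frac12\log v+a^2$. The ratio of the covariances of $\mathsf P_2$ and $\mathsf P_3$ lies between $Q'$ and $I$. So, with $\Pi$ the projection onto the range of $I-Q'$,
\[
\log\int\frac{\mathsf P_2^2}{\mathsf P_3}\le\frac m2+2\delta^2\bigl(|\xi|^2+|\Pi\zeta|^2\bigr).
\]

Knowing $\nu'$ is the same as knowing $X+C^{-1}\zeta$, and $\E|\E[\zeta\mid\nu']|^2$ is the Fisher information of this vector. Fisher information decreases under convolution and $C^{-1}\succeq\tau I$. By de Bruijn's identity, it is therefore at most $\frac2\tau(\ent(X+\sqrt\tau G)-\ent(X))\le2\Gamma/\tau$. Moreover $\cov(\zeta\mid\nu')=C\Sigma_{\nu'}C\preceq\tau^{-1}I$, and $\Pi$ is independent of $\zeta$ given $\nu'$. Hence $\E|\Pi\zeta|^2\le(2\Gamma+m)/\tau$. Inserting \eqref{eq:regular},
\[
\E\Psi\le\log2+2p+\frac m2+2Lpd^{-1/5}+4Lp^2d^{-3/10}+2\vartheta m=\Bigl(\frac18+o(1)\Bigr)p^{3/2}.
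\]
This contradicts \eqref{eq:lower}.
\end{proof}

\begin{prop}\label{prop:loc}
$\loc$ uses $\Ot(d^{12/5})$ queries and fails with probability $O(\ell^{-2})$.
\end{prop}

\begin{proof}
Round $j$ needs $\Ot(d/p^{3/2}+p)$ samples of $\nu_{j-1}$, at $\Ot(p^2s^2)$ queries each. This totals $\Ot(s^2(d\sqrt p+p^3))=\Ot(d^{12/5})$. Each of the $\Ot(d)$ trial samples and final samples costs $\Ot(d^{7/5})$. Each of the $\Ot(d)$ normals costs $\Ot(d)$, as shown in \S\ref{sec:final}.

We next bound the means of the last three quantities in \eqref{eq:regular}. First, the divergence theorem gives $\int\ip{n,z-\mu_{\nu_0}}\,\D\sigma_{\nu_0}=d-\tr\Sigma_{\nu_0}$. By \eqref{eq:mart}, $\E\int b\,\D\sigma_{\nu_j}\le d+S_\pi(I)\le4L_0d$.

Second, use one hidden $X$ for all refinements. Then $A_j^{-1}(y_j-X)=\sum_{i\le j}\zeta_i$, and $\E|\zeta_i|^2_{A_j}\le\E|\zeta_i|^2_{A_i}\le d$. So $\E|\xi|_A^2\le(J+1)^2d$.

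Third, write $\nu=\lambda\pi$ with $\lambda\propto\gamma_\nu$, and let $W(x)=2d\,(\|x-\mu_\pi\|_{K-\mu_\pi}-1)_+$. Then $\int e^{-W}\le2\vol K$. Put $X^+=X+\sqrt\tau Q_{j-1}^{1/2}G$, and bound $\ent(X^+)$ by the cross entropy with the density proportional to $\lambda e^{-W}$. This gives
\[
\Gamma\le\E_\nu W(X^+)+\frac\tau2\tr(A^{-1}Q_{j-1})+\log\frac{\int\lambda e^{-W}}{\vol K}.
\]
The first term is at most $2dL_0\sqrt\tau$ by \eqref{eq:feasible} and $Q_{j-1}\preceq I$. The second is at most $\tau d/2$. The third has mean at most $\log2$, since $\E\lambda(x)=1$. Thus $\E\Gamma\le4L_0d\sqrt\tau$, and $\Gamma\ge0$.

By Markov's inequality, these three conditions hold for all cells except with probability $O(\ell^{-2})$. We verify the first condition inductively. It holds for $\nu_0$ because $b\ge1$. In a regular round, the sum of $k/m+\ell p\Delta$ over the phases that start with $S_\nu(Q)\ge S_j$ is always $O(\ell d/m+\ell^2p)$: there are $O(d\ell)$ updates, and $\sum\Delta\le1+\log(2L)$. By Lemma~\ref{lem:progress}, the expected number of such phases obeys the same bound. So $S_{\nu_{j-1}}(Q_j)\le S_j$ except with probability $O(\ell^{-3})$. By \eqref{eq:mart}, except with a further probability $2/L$,
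\[
S_{\nu_j}(A_j)\le S_{\nu_j}(Q_j)+d^{-2/5}S_{\nu_j}(I)\le\tfrac12LS_j+Ld^{3/5}\le LS_j .
\]
A union bound over the $O(\ell)$ rounds and Lemma~\ref{lem:replica} finish the proof.
\end{proof}

\section{Covariance of the localized distribution}

We now show that $\nu_J$ keeps the longest directions of $K$. Let $\Xi=\Sigma_{\nu_0}^{-1}-I\succeq0$.

\begin{lem}\label{lem:trees}
There is $\rho=\Ot(d^{4/5})$, $\rho\ge d^{4/5}$, such that for all vectors $a,w$ and every $\nu_0$,
\[
\ip{a,w}^2\le\E[a^\T\Sigma_{\nu_J}a\mid\nu_0]\cdot\bigl(3|w|^2+\rho\,w^\T\Xi w\bigr).
\]
\end{lem}

\begin{proof}
Condition on $\nu_0$ throughout. An update requires $|n|_Q\ge\beta b$, and skipping a batch only removes its updates. So Lemma~\ref{lem:hits} and \eqref{eq:mart} give
\[
\E[Q_J^{-1}-Q_0^{-1}\mid x_*]\preceq\frac{4N_*}{s\beta}\int\frac{nn^\T}b\,\D\sigma_{\nu_0}.
\]
We have $\ip{n,z-\mu_{\nu_0}}/b(z)\le1+|\ip{n,x_*-\mu_{\nu_0}}|$, which has mean at most $2$. Lemma~\ref{lem:normals} now yields
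\begin{equation}\label{eq:precision}
\E Q_J^{-1}\preceq3I+\rho_0\Xi,\qquad\rho_0=\frac{8N_*}{s\beta}=\Ot(d^{4/5}).
\end{equation}

The rest is the van Trees argument \cite{GL95}, with a vector field adapted to the boundary. Let $f(x)=w^\T\Sigma_{\nu_0}^{-1}(x-\mu_{\nu_0})$. Since $\cpi(\nu_0)\le1$, the Riesz representation theorem gives a field $\Phi\in L^2(\nu_0)$ with
\[
\E_{\nu_0}\ip{\Phi,\nabla\varphi}=\E_{\nu_0}f\varphi\quad\text{for all smooth }\varphi,\qquad\E_{\nu_0}|\Phi|^2\le\E_{\nu_0}f^2=|w|^2+w^\T\Xi w .
\]
Linear test functions give $\E_{\nu_0}\Phi=w$. Hence $\E_{\nu_0}|\Phi-w|^2\le w^\T\Xi w$.

Use one hidden $X\sim\nu_0$ for the refinements that create $\nu_1,\dots,\nu_J$, and write $\nu_J=\lambda\nu_0$. By \eqref{eq:refine}, $\nabla\log\lambda(X)=\sum_{j=1}^J\zeta_j$. Given $X$, these are martingale differences whose conditional covariances sum to $A_J^{-1}-I$. Test with $\varphi(x)=\ip{a,x-\mu_{\nu_J}}\lambda(x)$ and average over $\nu_J$:
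\[
\ip{a,w}=\E\Bigl[\ip{a,X-\mu_{\nu_J}}\Bigl(f(X)-\sum_j\ip{\Phi(X),\zeta_j}\Bigr)\Bigr].
\]
The second factor has second moment $\E f^2+\E\,\Phi^\T(A_J^{-1}-I)\Phi\le w^\T\Xi w+\E\,\Phi^\T A_J^{-1}\Phi$. Since $A_J=Q_J+d^{-4/5}I$, we have pointwise
\[
\Phi^\T A_J^{-1}\Phi\le w^\T Q_J^{-1}w+d^{4/5}|\Phi-w|^2 .
\]
Cauchy--Schwarz and \eqref{eq:precision} prove the lemma with $\rho=1+\rho_0+d^{4/5}$.
\end{proof}

A warm start may see only a constant fraction of the cells $\nu_0$. We therefore need a good vector $w$ in nearly all of them, and not just on average.

\begin{lem}\label{lem:long}
Suppose $\Sigma_\pi\preceq MI$ with $M\ge\rho$, and let $a$ satisfy $a^\T\Sigma_\pi a=1$ and $|a|^2\le2/M$. For an input point from $\pi$, with probability at least $0.99$ over $\nu_0$ there is a vector $w$ with
\[
\ip{a,w}\gtrsim1,\qquad|w|^2\lesssim M\log d,\qquad w^\T\Xi w\lesssim1 .
\]
\end{lem}

\begin{proof}
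The center $Y$ of $\nu_0$ has the smooth logconcave density $q=\pi*\Ga(0,I)$. Differentiation gives $D_y:=-\nabla^2\log q(y)=I-\Sigma_y$, where $\Sigma_y$ is the covariance of the cell centered at $y$.

Let $\eta=10^{-3}$, and let $q_1$ be $q$ conditioned on a halfspace $\{\ip{a,y}\ge r\}$ of mass $\eta$. Let $Y+v$ be the image of $Y$ under the Brenier map from $q$ to $q_1$. The logconcave variable $\ip{a,Y}$ has variance at least $1$, and hence density at most $1$. So $\ip{a,v}\ge\eta$ with probability at least $1-2\eta$. The inequality $W_2^2\le2\cpi\chi^2$ \cite{Liu20} and (C) give $\E|v|^2\lesssim M\log d$.

Let $q_t$ be the law of $Y_t=Y+tv$. The function $t\mapsto-\ent(Y_t)$ is convex \cite{McC97}. Therefore, for every $t_0\in(0,1)$,
\[
0\le\KL(q_{t_0}\,\|\,q)\le t_0\log\frac1\eta-(1-t_0)\int_0^{t_0}t\,\E[v^\T D_{Y_t}v]\,\D t .
\]
Take $t_0$ to be a small constant. Then some $t\le t_0$ has $\E[v^\T D_{Y_t}v]\lesssim1$. The same display at time $t$ and Pinsker's inequality give $\|q_t-q\|_{\mathsf{TV}}\le\eta$. By Markov's inequality, the set of $y$ admitting a vector $v$ with
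\[
\ip{a,v}\ge\eta,\qquad|v|^2\lesssim M\log d,\qquad v^\T D_yv\lesssim1
\]
has $q_t$-measure at least $1-4\eta$, and so $q$-measure at least $1-5\eta$.

For such $y$ put $w=(I-D_y)v$. Then $|w|\le|v|$ and $w^\T\Xi w=v^\T D_y(I-D_y)v\lesssim1$. Finally, $\ip{a,w}\ge\eta-|a||D_yv|\ge\eta-O(M^{-1/2})\ge\eta/2$.
\end{proof}

\begin{prop}\label{prop:growth}
Run $\loc$ on a draw from $\pi_0\le40\pi$. Then $0\preceq\hat\Sigma\preceq2I$ and $\E\hat\Sigma\preceq80\Sigma_\pi$. For $M$ and $a$ as in Lemma~\ref{lem:long}, we have $\E\,a^\T\hat\Sigma a\ge c_1/(M\log d)$ with an absolute constant $c_1>0$.
\end{prop}

\begin{proof}
The warm start multiplies the law of $\nu_0$ by a density at most $40$, and it leaves the law of the later cells given $\nu_0$ unchanged. The upper bounds follow from $\hat\Sigma\preceq2\Sigma_{\nu_J}\preceq2I$ and the law of total covariance. The vector of Lemma~\ref{lem:long} exists with probability at least $0.6$, so Lemma~\ref{lem:trees} gives $\E\,a^\T\Sigma_{\nu_J}a\gtrsim1/(M\log d)$. By Proposition~\ref{prop:loc}, failed runs contribute at most $O(\ell^{-2})|a|^2=o(1/(M\log d))$ to this mean. On all other runs $\hat\Sigma\succeq\frac12\Sigma_{\nu_J}$.
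\end{proof}

\section{Covariance-free complexity for logconcave sampling}\label{sec:final}

\paragraph{Coarse rounding.}
We prove Theorem~\ref{thm:round}. Replacing $K$ by its product with a cube of polylogarithmic dimension, and projecting the output, we may assume that $d\ge\ell^{C_0}$ and that $d$ is large.

We maintain a matrix $P$ and a number $\kappa$ with
\begin{equation}\label{eq:invariant}
\kappa^{-1}\Sigma_\pi\preceq P\preceq O(\ell)\,\Sigma_\pi .
\end{equation}
Initially $P=(d+1)^{-2}I$ and $\kappa=(d+1)^2R^2$. Here $P\preceq\Sigma_\pi$, because $K\subset\mu_\pi+(d+1)\Sigma_\pi^{1/2}B(0,1)$ \cite{KLS95}.

Put $L_1=2c_1^{-1}\log d$, and use coordinates in which $L_1P=I$. By \eqref{eq:invariant} and (C), condition \eqref{eq:feasible} holds with a fixed $L_0=\ell^{O(1)}$. While $\kappa\ge L_1\rho$, run $\loc$ on $\ell^{O(1)}$ independent warm draws, and let $\bar\Sigma$ be the average of the outputs. Replace $P$ by $P'=P+\bar\Sigma$ and $\kappa$ by $\kappa/2$. There are $O(\ell)$ such stages.

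By the matrix Hoeffding inequality, $-P/\ell\preceq\bar\Sigma-\E\hat\Sigma\preceq P/\ell$ except with negligible probability. Hence $P'\preceq(1+1/\ell)P+80\Sigma_\pi$, which gives the upper bound in \eqref{eq:invariant} at every stage. Also $P'\succeq P$ and $P'\succeq\E\hat\Sigma$. For the lower bound, let $a^\T\Sigma_\pi a=1$. If $a^\T Pa\ge2/\kappa$, there is nothing to prove. Otherwise $|a|^2\le2/M$ for $M=\kappa/L_1$, and Proposition~\ref{prop:growth} gives $a^\T P'a\ge c_1/(M\log d)=2/\kappa$.

At termination $\kappa=\Ot(d^{4/5})$. List the outputs $(\hat\mu_i,\hat\Sigma_i)$ of all runs that did not fail, together with the pair formed by the origin and the initial $P$. There are $r=\Ot(1)$ pairs, and each satisfies $\hat\mu_i+\frac13\hat\Sigma_i^{1/2}B(0,1)\subset K$ by (D). Let $\bar x$ be the average of the $\hat\mu_i$. Since $P\preceq\sum_i\hat\Sigma_i$, convexity gives $\bar x+\frac1{3r}P^{1/2}B(0,1)\subset K$. Dividing $P$ by a polylogarithmic factor proves the theorem, once normals are available.

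\paragraph{Normals from membership queries.}
We use finite differences, as in \cite{LSV18}. In the original coordinates the gauge $g=\|\cdot\|_K$ is $1$-Lipschitz. At almost every $z\in\partial K$, its gradient is a normal of length at least $1/R$. By convexity, the forward difference with step $t$ approximates $\partial_ig(z)$ within
\[
r_i(z)=\frac{g(z+te_i)+g(z-te_i)-2g(z)}t .
\]
Homogeneity and convexity give $r_i(\lambda z)\ge r_i(z)$ for $0<\lambda\le1$. Also, $r_i$ is the difference between a function bounded by $1$ and its translate by $te_i$. Since $\ip{n,z}\ge1$, polar integration gives
\[
\int r_i\,\D\sigma_\pi\le d\,\E_\pi r_i\le d\,\|\pi-\pi(\cdot+te_i)\|_{L^1}\le td^2 .
\]
Our changes of coordinates, and their inverses, have norm $e^{O(\ell)}$. By Lemma~\ref{lem:hits} and \eqref{eq:mart}, every hit has law at most $e^{O(\ell)}\sigma_\pi$, however the earlier updates were chosen. Take $t=e^{-C\ell}$, and find hits and gauge values to accuracy $t^2$ by bisection. With $O(d\ell)$ queries per hit, the errors in all $n$ and $b$ are then negligible, except with negligible probability. In the analysis we substitute exact values on that exceptional event.

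These errors affect only constants. An update still has rank one and doubles the determinant. A discarded hit still has $|n|_Q\le2\beta b$, and the bound $0.01$ in Step 2 of Lemma~\ref{lem:progress} allows for this. The estimates in Step 1 change negligibly. A retained hit has $|n|_Q\ge\beta b/2$ and adds at most $3nn^\T/|n|_Q^2+d^{-3}I$ to $Q^{-1}$. So \eqref{eq:precision} holds with $6\rho_0$ in place of $\rho_0$. This completes the proof of Theorem~\ref{thm:round}. \qed

\paragraph{General logconcave distributions.}
Finally, let $\pi\propto e^{-V}$ be as in Theorem~\ref{thm:main}. As in \cite{KV26a}, the lifting works because $V(X)$ fluctuates only on the scale $\sqrt d$. We use the bounds
\[
\PP_\pi\bigl(|V-\E_\pi V|\ge t\sqrt d\bigr)\le2e^{-ct},\qquad\E_\pi V\le\inf V+d,
\]
for which see \cite{BM11,FMW16}. Let $k=\lceil Cd\ell^2\rceil$, and let $v_0$ be the value of $V$ at one warm draw. Except with negligible probability, $|v_0-\E_\pi V|\le\sqrt k/4$. Put $t(x)=V(x)-v_0$ and $R'=10R/\varepsilon$, and define
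\[
K=\bigl\{(x,w)\in\R^d\times\R^k:\ |x|\le R',\ |w|\le1-t(x)/k\bigr\}.
\]
This is a convex body between $B(0,\frac12)$ and $B(0,R'+2)$, and one evaluation of $V$ decides membership. The $x$-marginal of its uniform measure is proportional to $\omega\pi$, where
\[
\omega=(1-t/k)_+^k\,e^t\,\mathbf 1[|x|\le R']\le1 .
\]
On $\mathcal A=\{|t|\le\sqrt k/2,\ |x|\le R'\}$ we have $\omega\ge e^{-t^2/k}\ge\frac12$, and $\pi(\mathcal A^c)\le\varepsilon/20$.

Draw $x\sim\pi_0$ until $x\in\mathcal A$, and choose $w$ uniformly in its fiber. The resulting density is at most $40$ times the uniform density on $K$. Apply Theorem~\ref{thm:round} in dimension $d+k=\Ot(d)$, with negligible failure probability, and map the returned ellipsoid to the unit ball. The covariance is now at most $\Ot(d^{4/5})I$. By (B), each further warm draw gives a nearly uniform point of $K$ with $\Ot(d^2\cdot d^{2/5})$ expected queries.

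Accept the $x$-coordinate of this point with probability $\mathbf 1_{\mathcal A}(x)/(2\omega(x))$. For an exactly uniform point, the acceptance probability is at least $\frac14$ and the accepted law is $\pi(\cdot\mid\mathcal A)$. So $O(\ell)$ attempts with negligible sampling error give total variation error at most $\varepsilon/2$. We cap each rejection loop at $O(\ell)$ attempts, and the whole algorithm at $10/\varepsilon$ times the expected query bound above. The caps add less than $\varepsilon/2$ to the error, and they ensure that the negligible failure events do not affect the expected cost. This proves Theorem~\ref{thm:main}. \qed

\end{document}
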